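# Smooth or Unimodal: The Optimal Rank Error of Analytic Rank Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth rank indicator replaces the document at rank $r$ by a distribution over documents. We ask whether the mode of this distribution can always be the right document, or at least a nearby one. We prove that every real-analytic indicator that treats documents symmetrically, at any temperature, sometimes has its mode among the two highest or the two lowest documents. This determines the best worst-case rank error for every rank and list length, and we give convergent indicators that attain it. Infinitely differentiable symmetric indicators can do better only through vanishing gradients: resolving relative score gaps of size $\varepsilon$ requires vanishing to order $\Theta(\log(1/\varepsilon))$ at tied scores. Without symmetry, the mode of an analytic indicator on $N$ documents can be kept $\Theta(\log N)$ positions away from both ends of the list, and no further.

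## 1 Introduction

Retrieval metrics such as precision and NDCG are built from the rank indicators $I^r_j$, equal to $1$ if document $j$ has the $r$-th largest score and to $0$ otherwise. Gradient-based training replaces the matrix $(I^r_j)$ by a relaxation. A useful property of such a relaxation is that the largest entry of each row, its *mode*, still points to the right document. The hard ranking can then be read from the soft one, as in straight-through training.

Existing proposals fall into two families. NeuralSort [10] and SoftSort [15] have correct modes at every temperature, a property proved there under the name *unimodality*. They use absolute values or hard sorting, and are not smooth at ties. Entropic optimal transport [6] and recursive softmax schemes [14] are smooth everywhere, but have no such guarantee.

SmoothI, introduced by Thonet et al. [18], appears to belong to both families. It is a composition of real-analytic functions, and its authors remark, without proof, that its matrix is unimodal. At a fixed temperature this remark is false (Section 5), but it raises a more general question. **Can any analytic formula have correct modes, and if not, how close to rank $r$ can it keep the mode of row $r$?** We give three answers.

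- For symmetric analytic indicators on $N\ge3$ documents, the optimal worst-case error is $\min(r-1,N-r)$ positions, or one fewer when $r$ is the exact median. Apart from that single position, nothing beats ignoring $r$ and using softmax or softmin. For the median of $101$ documents, the optimum is $49$.
- For symmetric $C^\infty$ indicators, we determine how much the gradients must vanish near ties for the mode to be correct on well-separated lists.
- Without symmetry, correct modes remain impossible for analytic indicators on $N\ge4$ documents. The optimal error for the median becomes $N/2-\Theta(\log N)$.

Section 2 fixes the notation. Sections 3 and 4 treat symmetric and general indicators, and Section 5 applies the results to published relaxations. Section 6 discusses earlier work and Section 7 concludes.

## 2 Preliminaries

A *list* is a vector $S\in\mathbb R^N$ of scores, with sorted values $S_{(1)}\ge\dots\ge S_{(N)}$. For $\alpha>0$ and $\delta\in(0,1/2)$, SmoothI is defined by

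$$
I^{r,\alpha}_j=\operatorname{softmax}_j\Big(\alpha S_j\prod_{l<r}(1-I^{l,\alpha}_j-\delta)\Big).
$$

We study one row of such a matrix at a time.

**Definition 1.** A *row* is a map $f=(f_1,\dots,f_N):U^N\to\mathbb R^N$, where $U$ is an open interval ($U=\mathbb R$ for polynomial rows). Its *mode* at $S$ is the index maximizing $f_j(S)$, with ties going to the smallest index. The row is *symmetric* if permuting the scores permutes its entries in the same way.

The entries need not form a distribution. Applying a softmax makes them one, and preserves the mode, symmetry and analyticity.

**Definition 2.** Let $f$ be a real-analytic row. A list is *generic* if its scores are distinct and $f_i(S)\ne f_j(S)$ whenever $f_i\not\equiv f_j$. The *rank set* $R(f)$ consists of the true ranks taken by the mode on generic lists. The *rank error* for target $r$ is

$$
\operatorname{err}_r(f)=\max_{k\in R(f)}|k-r|.
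$$

Generic lists form a dense open set, on which the mode and its rank are locally constant. Every rank in $R(f)$ therefore occurs on an open set of lists, so the errors below are not artifacts of ties.

A symmetric row is *trivial* if all its entries coincide, in which case $R(f)=\{1,\dots,N\}$. Otherwise, no two of its entries are identical. Finally, replacing $f(S)$ by $f(-S)$ turns rank $k$ into rank $N+1-k$. We call this *reflection*.

## 3 Modes of Symmetric Rank Indicators

We begin with three examples. The row $f_j=S_j$, which underlies the softmax, has rank set $\{1\}$. The row $f_j=-S_j$ has rank set $\{N\}$. The row $f_j=-(S_j-\bar S)^2$ selects the score closest to the mean $\bar S$. For $N\ge3$ distinct scores,

$$
\tfrac12(S_{(N-1)}+S_{(N)})<\bar S<\tfrac12(S_{(1)}+S_{(2)}),
$$

so its rank set lies in $[2,N-1]$. No symmetric analytic row stays further from the ends than this.

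### 3.1 The Rank Set of an Arbitrary Row

**Theorem 1.** *Let $f$ be a symmetric analytic row on $N\ge3$ documents. Then $R(f)$ contains $1$, or contains $N$, or contains both $2$ and $N-1$.*

We first treat polynomial rows, removing one document at a time by sending its score to $\pm\infty$.

**Lemma 1.** *Let $g$ be a nontrivial symmetric polynomial row on $n\ge3$ documents. There are a nontrivial symmetric polynomial row $h$ on $n-1$ documents and a sign $\sigma$ such that, for each $\tau\in\{\pm1\}$ with $1,n\notin R(\tau g)$,*

$$
R(\tau h)+1\subseteq R(\tau g)\qquad\text{and}\qquad R(\sigma\tau h)\subseteq R(\tau g).
$$

*Proof.* Write $S=(z,x)$ with $z\in\mathbb R^{n-1}$. By symmetry, the nonzero polynomials $g_i-g_j$ with $i<j<n$ all have the same degree $e$ in $x$. For $j<n$, let $h_j(z)$ be the coefficient of $x^e$ in $g_j$, and put $\sigma=(-1)^e$. Then $h$ is symmetric and nontrivial, and

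$$
g_i-g_j=x^e\big(h_i(z)-h_j(z)\big)+\text{lower powers of }x.
$$

Fix $z$ generic for $h$. For large $|x|$, document $n$ is first or last, and $g_1,\dots,g_{n-1}$ are strictly ordered like $x^eh_1(z),\dots,x^eh_{n-1}(z)$. These properties survive small perturbations, so we may assume that $(z,x)$ is generic for $g$.

By hypothesis, the mode of $\tau g$ is not document $n$. For $x>0$ it is therefore the mode of $\tau h$ at $z$, with its rank increased by one. For $x<0$ it is the mode of $\sigma\tau h$ at $z$, with its rank unchanged. ∎

**Lemma 2.** *Every nontrivial symmetric polynomial row $g$ on $n\ge2$ documents satisfies*

*(i) $R(g)\cup R(-g)\not\subseteq[2,n-1]$;*

*(ii) $R(g)\not\subseteq[3,n-2]$.*

*Proof.* Both parts are inductions on $n$.

(i) For $n=2$ the interval is empty. If the statement fails for some $n\ge3$, Lemma 1 applies with both values of $\tau$. It gives

$$
R(h)\cup R(-h)\subseteq[1,n-2]\cap[2,n-1]=[2,n-2],
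$$

contradicting the statement for $n-1$.

(ii) For $n\le4$ the interval is empty. If the statement fails for some $n\ge5$, Lemma 1 gives $R(h)\subseteq[2,n-3]$ and $R(\sigma h)\subseteq[3,n-2]$. If $\sigma=1$, then $R(h)\subseteq[3,n-3]$, contradicting (ii) for $n-1$. If $\sigma=-1$, then $R(h)\cup R(-h)\subseteq[2,n-2]$, contradicting (i) for $n-1$. ∎

*Proof of Theorem 1.* We may assume that $f$ is nontrivial. Fix $c\in U$, and let $d$ be the lowest degree in the Taylor series of $f_1-f_2$ at $c\mathbf 1=(c,\dots,c)$. It is finite by analyticity. Let $g_j$ be the homogeneous part of degree $d$ in the Taylor series of $f_j$. Then $g$ is a nontrivial symmetric polynomial row. By symmetry, for all $i,j$,

$$
f_i(c\mathbf 1+tz)-f_j(c\mathbf 1+tz)=t^d\big(g_i(z)-g_j(z)\big)+o(t^d)\qquad(t\to0^+).\tag{1}
$$

Hence $R(g)\subseteq R(f)$. Since $g(-z)=(-1)^dg(z)$, reflection gives

$$
R\big((-1)^dg\big)=N+1-R(g).
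$$

Suppose that $1,N\notin R(f)$. If $d$ were odd, both $R(g)$ and $R(-g)$ would lie in $[2,N-1]$, contradicting Lemma 2(i). So $d$ is even, and $R(g)$ is invariant under $k\mapsto N+1-k$. By Lemma 2(ii) it contains $2$ or $N-1$, and hence both. ∎

The interval $U$ is arbitrary, so restricting the scores to be positive, large or bounded does not help.

### 3.2 The Optimal Rank Error

We now construct indicators that converge to the true ones and match Theorem 1. Let $\operatorname{sig}(x)=1/(1+e^{-x})$ and

$$
\Phi(\mu)=\sum_{j=1}^N\operatorname{sig}\big(\alpha(S_j-\mu)\big).
$$

This function decreases from $N$ to $0$ with negative derivative. The equation $\Phi(\mu_r)=r-\frac12$ thus defines a permutation-invariant function $\mu_r(S)$, analytic by the implicit function theorem. Set

$$
J^{r,\alpha}_j=\operatorname{softmax}_j\big(-\alpha^2(S_j-\mu_r)^2\big).
$$

**Theorem 2.** *For $N\ge3$ and $1\le r\le N$, let*

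$$
E(N,r)=\begin{cases}r-2&\text{if }N=2r-1,\\ \min(r-1,N-r)&\text{otherwise.}\end{cases}
$$

*(i) Every symmetric analytic row satisfies $\operatorname{err}_r(f)\ge E(N,r)$.*

*(ii) For every $\alpha>0$, $\operatorname{err}_r(J^{r,\alpha})=E(N,r)$.*

*(iii) Let $\Delta=\min_{i\ne r}|S_{(i)}-S_{(r)}|$. If $\alpha\Delta\ge4\log(2N)$, then for all $j$,*

$$
|J^{r,\alpha}_j-I^r_j|\le(N-1)e^{-\alpha^2\Delta^2/2}.
$$

*Proof.* (i) By Theorem 1, the error is at least

$$
\min\big\{r-1,\ N-r,\ \max(|r-2|,|N-1-r|)\big\}.
$$

The third term is at least $r-1$ if $N\ge2r$, is at least $N-r$ if $N\le2r-2$, and equals $r-2$ if $N=2r-1$.

(ii) Take distinct scores and let $k$ be the rank of the mode, whose score is closest to $\mu_r$. If $k\ge2$, then $\mu_r\le\frac12(S_{(k-1)}+S_{(k)})$. These two scores together contribute at least $1$ to $\Phi(\mu_r)$, and each of the $k-2$ higher scores contributes more than $\frac12$. Hence $k\le2r-1$, with strict inequality when $k\ge3$. Since $2r-1$ is odd, the inequality is also strict when $k=2$. This gives the first of the two bounds

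$$
k\le\max(1,2r-2),\qquad N+1-k\le\max(1,2N-2r).
$$

The second follows from the first because $\mu_{N+1-r}(-S)=-\mu_r(S)$.

The first bound implies $|k-r|\le r-1$, and the second implies $|k-r|\le N-r$. When $N=2r-1$ they give $2\le k\le N-1$, that is, $|k-r|\le r-2$.

(iii) Since $\operatorname{sig}(-x)<e^{-x}$,

$$
\Phi(S_{(r)}+\Delta/4)<r-1+Ne^{-\alpha\Delta/4}\le r-\tfrac12\le r-Ne^{-\alpha\Delta/4}<\Phi(S_{(r)}-\Delta/4).
$$

So $|\mu_r-S_{(r)}|<\Delta/4$, and every other score is at least $3\Delta/4$ from $\mu_r$. The correct logit therefore exceeds all others by at least $\alpha^2\Delta^2/2$. ∎

### 3.3 Vanishing Gradients Near Ties

Analyticity entered the proof of Theorem 1 through the finiteness of $d$. For a symmetric $C^\infty$ row, call the lowest degree $d\le\infty$ in the Taylor series of $f_1-f_2$ at $c\mathbf 1$ its *order at $c$*. If the entries sum to one, then $f_j-\frac1N=\frac1N\sum_i(f_j-f_i)$. All gradients are then $O(t^{d-1})$ at distance $t$ from $c\mathbf 1$. A large order thus means a weak training signal when scores are close.

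Call a list *$\varepsilon$-separated* if its scores are distinct and any two differ by at least $\varepsilon(S_{(1)}-S_{(N)})$.

**Theorem 3.** *Let $N\ge4$, $2\le r\le N-1$ and $0<\varepsilon\le1/N$.*

*(i) If the mode of a symmetric $C^\infty$ row has rank $r$ on every $\varepsilon$-separated list, then its order at every $c\in U$ is at least*

$$
\frac1{3\pi}\log\frac1{128N\varepsilon}.
$$

*(ii) Some symmetric polynomial row has this property and has order at most $C_N\log(1/\varepsilon)$ at every $c$, where $C_N$ depends only on $N$.*

We use the following theorem of Passare and Rullgård [12]. The *amoeba* of a nonzero polynomial $P(u,v)$ is the set of points $(\log|u|,\log|v|)$ with $u,v\in\mathbb C\setminus\{0\}$ and $P(u,v)=0$. Its area is at most $\pi^2$ times the area of the Newton polygon of $P$, the convex hull of its exponent vectors.

*Proof of (i).* We may assume that the order $d$ is finite, that $\tau=(128N\varepsilon)^{1/3}<1$ and, by reflection, that $r\le N-2$. Define $g$ as in (1). Letting $t\to0^+$ shows that on each $\varepsilon$-separated list $z$, the document of rank $r$ is a maximizer of $g_j(z)$.

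Consider the lists

$$
z(u,v)=(b_4+u,\ b_4+v,\ b_4+auv,\ b_4,\ b_5,\dots,b_N).
$$

Here $1<a<2$ and $|b_4|<\frac18$. The scores $b_5,\dots,b_N$ lie within $\frac18$ of the $N-4$ nonzero integers of $[r+2-N,\,r-2]$, one near each. As $u,v,a,b$ vary, these lists cover an open set. We can therefore fix $a$ and $b$ so that

$$
P(u,v)=(g_4-g_2)(z(u,v))
$$

is a nonzero polynomial. It has degree at most $d$ in each variable.

Take $x\in[\tau/8,1/8]$, $y\in[\tau^2/16,\tau/16]$ and $(u,v)=(\pm x,\pm y)$. Then

$$
|u|\ge2|v|,\qquad |v|\ge4a|uv|,\qquad a|uv|\ge\tau^3/128=N\varepsilon.
$$

All gaps of $z(u,v)$ are at least $N\varepsilon$ and its range is at most $N$, so it is $\varepsilon$-separated. Its first four documents occupy ranks $r-1,\dots,r+2$.

If $u,v>0$, document $2$ has rank $r$, so $P\le0$. In the other three cases exactly one of $u,v,uv$ is positive. Document $4$ then has rank $r$, so $P\ge0$. Consequently,

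$$
P(x,y)\,P(-x,y)\,P(x,-y)\,P(-x,-y)\le0.\tag{2}
$$

Suppose that $P$ has no complex zero with $|u|=x$ and $|v|=y$. By the argument principle, the number $m$ of zeros of $P(\cdot,v)$ in the disc $|u|<x$ is constant on the circle $|v|=y$. For $v=\pm y$ the nonreal zeros come in conjugate pairs, so $P(x,v)P(-x,v)$ has sign $(-1)^m$. The product in (2) is then positive, a contradiction.

The amoeba of $P$ therefore contains a square of side $\log(1/\tau)$. The area bound gives $\log^2(1/\tau)\le\pi^2d^2$. ∎

*Proof of (ii).* We use Newman's rational approximation of the sign function [11]. Let $m=\lceil\log_2(N/\varepsilon)\rceil$ and, for a positive integer $\ell$ chosen below, let

$$
p(x)=\prod_{i=0}^m(x+2^{-i})^{2\ell},\qquad \rho(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)}.
$$

For $x\in[2^{-m},1]$, every ratio $|x-2^{-i}|/(x+2^{-i})$ is at most $1$, and one is at most $\frac13$. Hence $0\le p(-x)/p(x)\le9^{-\ell}$. As $\rho$ is odd, $|\rho(x)-\operatorname{sgn}x|\le2\cdot9^{-\ell}$ for $2^{-m}\le|x|\le1$.

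Put

$$
V=\sum_{i<j}(S_i-S_j)^2,\qquad x_{ji}=\frac{S_j-S_i}{\sqrt V},\qquad u_j=\sum_{i\ne j}\rho(x_{ji}).
$$

On an $\varepsilon$-separated list, $2^{-m}\le|x_{ji}|\le1$. So if document $j$ has rank $k$, then $u_j$ is within $2N9^{-\ell}$ of the node $\nu_k=N+1-2k$.

If $\nu_r=0$, let $q(x)=-x^2$. Otherwise, let $q$ be the Lagrange polynomial equal to $\pm1$ at $\pm\nu_r$ and to $0$ at the other nodes, which is odd. In both cases $\nu_r$ is the unique maximizer of $q$ among the nodes. For $\ell$ large in terms of $N$ alone, the document of rank $r$ therefore uniquely maximizes $q(u_j)$.

It remains to clear denominators. Write $\rho(x)=xA(x^2)/B(x^2)$, where $\deg A<\deg B=D:=\ell(m+1)$ and $B$ has positive coefficients. Then $\rho(x_{ji})=\sqrt V\,A_{ji}/B_{ji}$ for the polynomials

$$
A_{ji}=(S_j-S_i)V^{D-1}A(x_{ji}^2),\qquad B_{ji}=V^DB(x_{ji}^2).
$$

Let $\kappa=1$ if $q$ is odd and $\kappa=0$ otherwise. Then

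$$
g_j=V^{\kappa/2}\,q(u_j)\prod_{i<l}B_{il}^{\deg q}
$$

is a symmetric polynomial row with the same mode as $(q(u_j))_j$. It is translation-invariant and homogeneous of degree $\kappa+DN(N-1)\deg q$. This degree is its order at every $c$, and is at most $C_N\log(1/\varepsilon)$. ∎

Letting $\varepsilon\to0$ in (i) gives the following.

**Corollary 1.** *Let $N\ge4$ and $2\le r\le N-1$. Suppose that a symmetric $C^\infty$ row sums to one and has the correct mode on all lists of distinct scores. Then all its derivatives of positive order vanish at every list $c\mathbf 1$.*

Such flat indicators exist. Let $\varphi(x)=\exp(-1/\sinh^2x)$ for $x>0$ and $\varphi(x)=0$ otherwise, and put

$$
\psi=\prod_{i<l}\varphi(\alpha|S_i-S_l|),\qquad F^{r,\alpha}_j=\frac{1-\psi}{N}+\psi I^r_j.
$$

Both $\psi$ and $\psi I^r_j$ are sums, over suitable orderings $\pi$, of the $C^\infty$ functions $\prod_{i<l}\varphi(\alpha(S_{\pi(i)}-S_{\pi(l)}))$. The matrix $F$ is thus $C^\infty$ and doubly stochastic. On distinct scores it has correct modes and converges to $(I^r_j)$. Analyticity therefore cannot be weakened to $C^\infty$ in Theorem 1.

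## 4 Extension to Non-Symmetric Indicators

Some relaxations, such as sorting networks, depend on the order in which the documents are supplied. This freedom helps, but only by logarithmically many positions.

### 4.1 Lower Bounds

**Theorem 4.** *Let $f$ be any analytic row on $N\ge4$ documents.*

*(i) If $2\le r\le N-1$, then $R(f)\ne\{r\}$.*

*(ii) Some $k\in R(f)$ satisfies $\min(k-1,N-k)\le\log_2N$. In particular,*

$$
\operatorname{err}_r(f)\ge\min(r-1,N-r)-\log_2N.
$$

*Proof.* We use the leading-term method of [9]. Fix $c\in U$ and weights $0<w_1<\dots<w_N$ that are linearly independent over $\mathbb Q$. For $x\in\mathbb F_2^N$, let

$$
S_j(x,t)=c-(-1)^{x_j}t^{w_j}.
$$

A nonzero analytic function has a unique Taylor monomial $(S-c\mathbf 1)^m$ of least weight $m\cdot w$. This monomial dominates as $t\to0^+$, so the function has sign $\pm(-1)^{m\cdot x}$ at $S(x,t)$.

For small $t$, all $2^N$ lists are therefore generic, and the outcome of each comparison between two entries of $f$ is an affine function of $x$. Identical entries are compared by index, independently of $x$. Hence the sets

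$$
A_j=\{x:\ j\text{ is the mode at }S(x,t)\}
$$

partition $\mathbb F_2^N$, and each is empty or an affine subspace.

(i) By reflection, assume $r\le N-2$. The rank of document $N$ is one plus the number of ones among $x_1,\dots,x_{N-1}$. If $R(f)=\{r\}$, then $A_N$ consists exactly of the vectors with $r-1$ such ones. Since $r+1\le N-1$, we can pick three of them that share $r-2$ ones and have their remaining ones in different positions. Their sum lies in the affine subspace $A_N$ but has $r+1$ such ones, a contradiction.

(ii) Some $A_j$ has at least $2^N/N$ elements, and hence codimension $s\le\log_2N$. By reflection, assume that it contains a point with $x_j=1$. Some set of $N-s$ coordinates can be prescribed freely on $A_j$. This set can be chosen to include $j$, unless $x_j$ is constant on $A_j$. In either case $A_j$ contains a point with $x_j=1$ and at most $s$ other ones. At that point the mode has rank at most $s+1$. ∎

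### 4.2 A Construction of Matching Order

**Theorem 5.** *Let $k\ge1$ and $N\ge2k(2k+1)\big(1+(k+1)2^{2k-1}\big)$. There is a polynomial row $f$ with $R(f)\subseteq[k+1,N-k]$.*

*Proof.* We make a sequence of nested choices, each maximizing rational functions of the scores. It suffices to check the result outside a proper algebraic set, since the rank of the mode is locally constant on generic lists.

*Nesting choices.* Suppose that disjoint sets $C$ of documents carry pairwise distinct rational functions $w_C$, and that each $j\in C$ carries a rational function $g_j$. Put

$$
\theta=\Big(1+\sum_{C\ne C'}(w_C-w_{C'})^{-2}\Big)^{-1},\qquad f_j=w_C+\theta\,\frac{g_j}{1+\sum_{i\in C}g_i^2}\quad(j\in C).
$$

We have $0<\theta\le\frac12|w_C-w_{C'}|$ for all $C\ne C'$, and the last fraction has absolute value at most $\frac12$. Maximizing $f_j$ thus amounts to maximizing $w_C$ and then maximizing $g_j$ within the chosen set.

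This operation can be iterated. At the end, unused documents receive the value $-1-\sum_jf_j^2$, summed over the used documents, and are never chosen. Multiplying by the square of a common denominator gives a polynomial row.

*The partition.* Let $n=(2k+1)(1+(k+1)2^{2k-1})$, and take $2k$ disjoint blocks of $n$ documents. Split each block into a set $G$ of size $2k+1$ and sets $F_1,\dots,F_{2k+1}$ of equal size. Split each $F_i$ into $2^{2k-1}$ classes of size $k+1$, indexed by the assignments of a sign to each of the other $2k-1$ blocks.

For a subset $X$ of a block, let $\bar S_X$ and $\operatorname{rg}(X)$ be the mean and range of its scores. Let $V(X)=\sum_{i<j;\ i,j\in X}(S_i-S_j)^2$, so that

$$
\operatorname{rg}(X)^2\le V(X)\le n^2\operatorname{rg}(X)^2.
$$

First choose the block $Q$ maximizing $-V(Q)$. Within $Q$, give each $F_i$ the value $-V(F_i)$ and give $G$ the value $-V(Q)/n^4$.

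*Case 1: a set $F=F_i$ is chosen.* For every other block $Q'$ we have $V(F)<V(Q')/n^4$, and so $\operatorname{rg}(F)<\operatorname{rg}(Q')/n$. The largest score in $Q'$ is at least $\bar S_{Q'}+\operatorname{rg}(Q')/n$. Hence, if $\bar S_{Q'}>\bar S_F$, some document of $Q'$ lies above all of $F$. Likewise, if $\bar S_{Q'}<\bar S_F$, some document of $Q'$ lies below all of $F$.

Give the class indexed by $\eta$ the value $\sum_{Q'}\eta_{Q'}(\bar S_{Q'}-\bar S_F)$. The chosen class is the one indexed by the true signs of these differences. If $\eta$ has at least $k$ plus signs, choose the highest document of its class. It has $k$ documents above it in other blocks and $k$ below it in its class. Otherwise $\eta$ has at least $k$ minus signs, and the lowest document of the class works in the same way.

*Case 2: the set $G$ is chosen.* Let $a$ and $b$ be the $(k+1)$-th smallest and the $(k+1)$-th largest scores in $Q$. It suffices to choose a document with score in $[a,b]$. Only $2k$ documents of $Q$ lie outside this interval, so some $F_i$ lies entirely inside it. Hence

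$$
b-a\ge\operatorname{rg}(F_i)\ge\sqrt{V(F_i)}/n>\sqrt{V(Q)}/n^3.
$$

The median score $m$ of $G$ lies in $[a,b]$. Put $\mu^*=(a+b+2m)/4$. We claim that some rational function $\mu$ satisfies

$$
|\mu-\mu^*|\le\sqrt{V(Q)}/(4n^3)\qquad\text{whenever }V(Q)>0.\tag{3}
$$

Indeed, $\mu^*-\bar S_Q$ is a continuous function $\lambda(y)$ of $y=(S_j-\bar S_Q)_{j\in Q}$, with $\lambda(ty)=t\lambda(y)$ for every real $t$. On the compact set $\{\sum_jy_j=0,\ V(Q)=1\}$, Weierstrass's theorem gives a polynomial within $1/(4n^3)$ of $\lambda$. Since $\lambda$ is odd, the odd part of this polynomial is equally close. Write that part as $\sum_sp_{2s+1}$, with $p_{2s+1}$ homogeneous of degree $2s+1$. Then

$$
\mu=\bar S_Q+\sum_s\frac{p_{2s+1}(y)}{V(Q)^s}
$$

satisfies (3).

In the present case (3) gives $|\mu-\mu^*|\le(b-a)/4$, which is equivalent to $2\mu-m\in[a,b]$. Choose $j\in G$ maximizing $-(S_j-\mu)^2$. Its score is at least as close to $\mu$ as $m$ is. It therefore lies between $m$ and $2\mu-m$, and hence in $[a,b]$. ∎

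Taking $k=2$ shows that Theorem 1 fails without symmetry for $N\ge500$. In general, the number of documents that an analytic row can guarantee on each side of its mode lies between $\frac12\log_2N-O(\log\log N)$ and $\log_2N$. For symmetric rows it is exactly $1$.

## 5 Application to Existing Relaxations

SmoothI is symmetric and analytic, so Theorem 2(i) applies to it for all $\alpha$ and $\delta$. It also fails the weaker form of unimodality [10, Definition 1], which asks only that different rows have different modes.

**Proposition 1.** *For all $N\ge2$, $\alpha>0$ and $\delta\in(0,1/2)$, there is $c>0$ such that, on every list of distinct scores in $(0,c)^N$, every row of SmoothI has the highest document as its mode.*

*Proof.* The defining formula is analytic on $\mathbb R^N$. By symmetry, $I^{r,\alpha}_i-I^{r,\alpha}_j$ vanishes when $S_i=S_j$, so it equals $(S_i-S_j)H^r_{ij}(S)$ with $H^r_{ij}$ analytic. At $S=0$ every indicator equals $1/N$. The logits of row $r$ are therefore $\alpha\gamma^{r-1}S_j+O(\|S\|^2)$, where $\gamma=1-\delta-1/N>0$. Hence $H^r_{ij}(0)=\alpha\gamma^{r-1}/N>0$, and all these functions are positive near $0$. ∎

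This is consistent with the convergence theorem of [18], which fixes the list and then lets $\alpha$ grow. During training, $\alpha$ is fixed and the lists vary.

Theorem 2(i) also covers the recursion of [14], and entropic transport [6] with quadratic cost and any fixed number of Sinkhorn iterations. It covers the smooth NeuralSort of [13], which replaces $|x|$ by $x\tanh(x/2\tau)$, and shows that no analytic substitute for $|x|$ can preserve NeuralSort's modes for $N\ge4$. Theorem 4 covers sorting networks with logistic or arctangent comparators.

Dividing the scores by their standard deviation breaks analyticity at $c\mathbf 1$, but it does not restore correct modes for $N\ge5$. To see this, assume $2\le r\le N-2$ by reflection. Freeze $N-4$ scores at distinct values, and let the other four vary in a small interval so that they occupy ranks $r-1,\dots,r+2$. The corresponding four entries form an analytic row. Correct modes would give it the rank set $\{2\}$, contradicting Theorem 4(i).

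## 6 Related Work

Unimodal relaxations were introduced with **NeuralSort** [10, Theorem 4] and simplified in **SoftSort** [15, Theorem 1]. Both settle for differentiability almost everywhere, while **SoftJAX** [13] recently removed the gradient discontinuities of NeuralSort. Kim [19] studies a different incompatibility, between differentiable sorting and invariance conditions for rank normalization. We know of no earlier lower bound on the modes of general smooth indicators. The indicator $J^{r,\alpha}$ combines two known ingredients: the Gaussian kernel around an order statistic [5, 15], and the logistic threshold of [1]. Its rank error and optimality are what we add.

The reduction of analytic sign tests to leading monomials was used by Grigoriev, Karpinski and Smolensky [9] for decision trees, a subject going back to Rabin [16]. The affine structure it produces also underlies the fan criterion for basic semialgebraic sets [2]. Theorem 4 is a short application of these ideas. Theorem 5 shows that any argument ignoring symmetry must lose logarithmically many positions, a loss that the induction of Section 3.1 avoids. Documents that avoid both ends of the list are the *mediocre elements* of F. Yao, previously studied for their comparison complexity (see [7]).

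The sign pattern behind (2), positive in three quadrants and negative in the fourth, is the intersection-of-halfspaces obstruction of Minsky and Papert [8]. For two majorities, the logarithmic upper bound on the degree is due to Beigel, Reingold and Spielman [3], using [11], and the matching lower bound to Sherstov [17]. A recent use of this obstruction appears in [4]. Theorem 3 finds the pattern inside a four-way tie, through the offsets $(u,v,uv,0)$, and uses the area of amoebas to obtain an explicit constant.

## 7 Conclusion

Analytic rank indicators can have correct modes in every row only for lists of at most three documents. Under symmetry we determined the optimal rank error exactly, and we quantified the loss of gradient that $C^\infty$ indicators must accept to avoid it. These are worst-case statements, witnessed by lists with nearly tied scores, and they do not measure how often such lists occur in training.

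Three questions remain open. The constants in Theorems 4 and 5 differ by a factor of two. Theorem 5 provides a single row, and we have not embedded it in a family converging to the true indicators. Finally, we have not determined for which $N$ a symmetric analytic matrix can have distinct modes when these need not follow the sorted order.
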